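# Converting a random design regression into equispaced Gaussian data: the Bhattacharyya bounds as optimal noise levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Design transformation and binning is used to bring random design data into the form for which wavelet methods were developed, namely equispaced observations with Gaussian errors. This paper finds the smallest noise level at which this can be done with vanishing total variation error. The errors are i.i.d. and independent of the design. The regression function has bounded $p$-variation, $p\ge2$, which allows jumps, cusps and Hölder smoothness $1/p$. The number of bins is at most $n$ divided by a power of $\log n$, and an additive constant is ignored. For a known design and a regular error density, the optimal level is the Bhattacharyya bound of order $\lfloor p/2\rfloor$. It is the inverse Fisher information for $p<4$ and can step up at $p=4,6,8,\ldots$. The same constant is the asymptotic minimax variance of a wavelet coefficient, which can therefore exceed the semiparametric information bound. The level is attained without knowledge of the error distribution and without moment conditions, provided that the error characteristic function vanishes on no interval. A rank version attains the same level for the transformed function when the design distribution is continuous and unknown.

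*Keywords:* Adaptive estimation; Bhattacharyya bound; Design transformation and binning; Empirical characteristic function; Le Cam deficiency; Random design; Sharp change point.

## 1. Introduction

Consider the regression model

$$Y_i=g(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1}$$

The design points are i.i.d. with a continuous distribution function $F$ on $[0,1]$. The errors are i.i.d. with distribution $P$ and are independent of the design.

Following Hall, Park and Turlach (1998), Park and Kim (2006) ordered and binned the data and then applied methods for equispaced Gaussian data. In this way they located a sharp change point and estimated a function with a jump. Their errors are normal, and their function estimator is analyzed for smoothness above $1/2$.

This paper asks how efficiently such a conversion can be made if it is to be valid for all subsequent procedures at once. We require the output to be close in total variation to equispaced Gaussian data, and look for the smallest possible noise variance.

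Existing theory suggests the answer $1/I(P)$, where $I(P)$ is the Fisher information for location. Grama and Nussbaum (2002) proved asymptotic equivalence to white noise at this level for an equispaced design, a known error density and Hölder smoothness $s>1/2$. For normal errors, see Brown and Low (1996), and for random designs Brown et al. (2002) and Reiss (2008). These results do not cover jumps at unknown locations, and equivalence fails at $s=1/2$ (Brown and Zhang (1998)). For an unknown error density, Brown, Cai and Zhou (2008) and Cai and Zhou (2009) used bin medians, which in general give a larger variance than $1/I(P)$.

We show that, for a known design and regular errors, the optimal level over functions of bounded $p$-variation is the Bhattacharyya bound $B_J(P)$ of order $J=\lfloor p/2\rfloor$. The same holds over Hölder classes with $s=1/p$. For Gumbel errors, for example, it is

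$$1+\frac1{2^2}+\cdots+\frac1{J^2}.$$

This equals the Cramér–Rao value 1 for $s>1/4$, rises at each of $s=1/4,1/6,1/8,\ldots$, and tends to the error variance $\pi^2/6$. The lower bound holds when $P$ is known, while the procedure that attains it does not use $P$.

Section 2 defines the conversion problem and gives the lower bound. Section 3 constructs the conversion and states its optimality. Section 4 evaluates the optimal level in examples, and Section 5 contains concluding remarks. All theorems are proved in Section 6.

## 2. The cost of conversion

Section 2.1 fixes the function classes and the target. Section 2.2 explains informally why Fisher information may be the wrong constant, and Section 2.3 states the lower bound.

### 2.1. Conversion problem

Throughout, $p\ge2$ and $J=\lfloor p/2\rfloor$. We use two classes of functions on $[0,1]$.

(a) $\mathcal V_p(K)$ consists of the $g$ with $\sup|g|\le K$ and $\sum_i|g(x_i)-g(x_{i-1})|^p\le K^p$ for all $x_0<x_1<\cdots$.

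(b) $\mathcal H^{s}(K)$ consists of the $g$ with $\sup|g|\le K$ and $|g(x)-g(y)|\le K|x-y|^s$.

Then $\mathcal H^{1/p}(K)\subset\mathcal V_p(K)$. For suitable $K$, the class $\mathcal V_p(K)$ contains the sum of a Hölder function of order $1/p$, finitely many cusps $|x-\tau|^\alpha$, and jumps with absolutely summable sizes.

If $F$ is known, we may replace $X_i$ by $F(X_i)$ and $g$ by $g\circ F^{-1}$, which does not increase the $p$-variation. We therefore take the design to be uniform, except in Theorem 3(b).

Let $m=m_n\ge2$ be a power of 2. The target is

$$W_l^*=\bar g_l+(vm/n)^{1/2}Z_l,\qquad \bar g_l=m\int_{(l-1)/m}^{l/m}g,\qquad 1\le l\le m, \tag{2}$$

with independent standard normal $Z_l$. A *conversion at level $v$* over a class $\mathcal G$ is a sequence of randomized statistics $W\in\mathbb R^m$ such that the total variation distance between the laws of $(W_l-W_1)_l$ and $(W_l^*-W_1^*)_l$ tends to zero uniformly in $g\in\mathcal G$. We take differences because an additive constant in $g$ is not identifiable when $P$ is unknown. Wavelet coefficients do not depend on this constant.

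Define

$$B_J(P)=\inf\{\operatorname{Var}\psi(\varepsilon):\ E\psi'(\varepsilon)=1,\ E\psi^{(r)}(\varepsilon)=0\text{ for }2\le r\le J\}, \tag{3}$$

where $\psi$ ranges over real smooth functions that are bounded together with each derivative. The sequence $B_J(P)$ is nondecreasing, and $B_1(P)=1/I(P)$ by the variational definition of Fisher information (Huber (1981)).

The upper bound uses condition (A) below and the lower bound uses (R). We call $P$ *regular* if both hold.

(A) The characteristic function $\chi$ of $P$ does not vanish identically on any interval.

(R) $P$ has a positive density $f\in C^{J+1}$, and for some $u_0>0$,

$$\max_{0\le r\le J+1}\ \sup_{|u|\le u_0}\int \frac{f^{(r)}(y-u)^2}{f(y)}\,dy<\infty .$$

Condition (A) holds for every infinitely divisible law and every law with an exponential moment. Under (R), put $S_r=(-1)^rf^{(r)}/f$. Then (3) is the classical bound of Bhattacharyya (1946):

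$$1/B_J(P)=\min_{c_2,\ldots,c_J}E\{S_1(\varepsilon)+c_2S_2(\varepsilon)+\cdots+c_JS_J(\varepsilon)\}^2. \tag{4}$$

### 2.2. Discussion of bin averages

The bin mean is unbiased however $g$ varies within the bin, but its level is $\operatorname{Var}\varepsilon$, which may be infinite. Suppose that it is replaced by an M-estimator with score $\psi$, normalized by $E\psi'=1$. Formally, the bias is

$$\sum_{r\ge2}E\psi^{(r)}(\varepsilon)\,\mu_r/r!,$$

where $\mu_r$ is the $r$th moment of the part of $g$ that has not been fitted.

Variation of $g$ on scales much finer than the spacing $1/n$ cannot be fitted, and it can be of size nearly $n^{-1/p}$. The $r$th term therefore competes with $n^{-1/2}$ when $r\le p/2$. Removing these terms leads to the constraints in (3). Theorem 1 shows that no other estimator avoids their cost.

### 2.3. Lower bound

Let $\phi$ have bounded variation, with $\int_0^1\phi=0$ and $\int_0^1\phi^2=1$. The Haar wavelet is an example. Put $\theta(g)=\int g\phi$ and

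$$R_n(\mathcal G,D)=\inf_{\hat\theta}\ \sup_{g\in\mathcal G}\ E\min\{D,\ n(\hat\theta-\theta(g))^2\}.$$

The infimum is over randomized estimators, which may depend on $P$ and $\mathcal G$.

**Theorem 1** *Assume (R) and a uniform design. If $p$ is not an even integer, then for every $K>0$,*

$$\sup_{D}\ \liminf_{n\to\infty}R_n(\mathcal H^{1/p}(K),D)\ \ge\ B_J(P). \tag{5}$$

*If $p$ is an even integer, (5) holds with a supremum over $K$ on the left.*

The semiparametric information bound for $\theta(g)$ is $1/I(P)$. By Theorem 1 it cannot be attained uniformly when $B_J>B_1$. Ritov and Bickel (1990) showed that information bounds can be unattainable because no root-$n$ estimator exists. Here root-$n$ estimators do exist (Theorem 4), and it is the constant that changes with the smoothness.

The proof uses trapezoids of random heights, a device used for variance estimation by Shen et al. (2020). It combines them with a moment expansion of the kind used for local mixtures (Marriott (2002)).

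**Remark 1** The bound is local. The functions in the proof have supremum norm $O(n^{-1/(2J)})$, and any known function, such as one with a jump, can be added to all of them.

## 3. Conversion with an unknown error distribution

Projections on the scores $S_r$ are a known way to reduce bias (Waterman and Lindsay (1996)), but they depend on $P$. The basic idea here is to impose the constraints in (3) in a form that does not involve $P$.

Take finitely many complex weights $a_t$ with

$$a_{-t}=\overline{a_t},\qquad \sum_t a_t(it)=1,\qquad \sum_t a_t(it)^r=0\quad(2\le r\le J). \tag{6}$$

On a short interval, the log characteristic function of $Y$ is the sum of those of $\varepsilon$ and $g(X)$. Apply the weights to this sum. The error part gives a constant common to all intervals. The signal part gives the mean of $g(X)$, with its cumulants of orders $2,\ldots,J$ cancelled. Thus the data are needed only to choose weights with small variance.

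That variance is

$$V(a;\chi)=\sum_{t,u}a_ta_u\Big\{\frac{\chi(t+u)}{\chi(t)\chi(u)}-1\Big\}=\operatorname{Var}\psi_a(\varepsilon),\qquad \psi_a(y)=\sum_t\frac{a_te^{ity}}{\chi(t)}. \tag{7}$$

Since $E\psi_a^{(r)}(\varepsilon)=\sum_ta_t(it)^r$, the function $\psi_a$ is feasible in (3). The efficiency of empirical characteristic function methods in parametric models goes back to Feuerverger and McDunnough (1981).

### 3.1. Preliminary estimators

Let $L$ be the power of 2 in $[\log n,2\log n)$. Let $N=L^A$, where the integer $A$ is large and depends only on $p$. Put

$$k=N^2+LN^3,\qquad q=\Big\lfloor \frac{n}{m(k+N^2)}\Big\rfloor,\qquad M=mq .$$

Divide each of the $m$ bins into $q$ equal cells, giving $C_1,\ldots,C_M$. Keep the first $k$ observations in each cell, in order of sampling. The first $N^2$ of these are the pilot sample. The rest form $N^2$ blocks, each consisting of $L$ groups of size $N$.

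Let $\hat\chi_j$ be the empirical characteristic function of the pilot responses in $C_j$, and define

$$\hat\mu_j=L\operatorname{Arg}\hat\chi_j(1/L),\qquad \hat\chi(t)=\frac1M\sum_{j=1}^Me^{-it\hat\mu_j}\hat\chi_j(t).$$

Thus $\hat\chi$ is the characteristic function of the pooled pilot residuals.

Call $a$ *admissible* if it satisfies (6), has $\sum|a_t|\le L$, and is supported on

$$\{t\in L^{-1}\mathbb Z:\ 0<|t|\le L,\ |\hat\chi(t)|\ge1/L\}.$$

Choose an admissible $a$ that minimizes $V(a;\hat\chi)$, and call the minimum $\hat V$. This is a convex program, and $0\le\hat V\le 2L^4$.

We also need an auxiliary device that removes the non-normality of an average.

**Proposition 2** *Let $r\ge1$ be an integer, $0<\sigma\le b$ and $0<\epsilon\le1$. There is a randomized function of $\xi_1,\ldots,\xi_r$, depending only on $(r,\sigma,b,\epsilon)$, with the following property. If the $\xi_i$ are i.i.d. in $[-b,b]$ with mean $\mu$ and variance at most $\sigma^2$, then its law is within total variation distance*

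$$C\exp(-c\,\epsilon^4r\sigma^2/b^2)$$

*of $\mathcal N(\mu,(1+\epsilon)\sigma^2/r)$. The constants $C,c>0$ are absolute.*

The proof samples from the positive part of a signed kernel, as in Lou, Bresler and Pananjady (2024). The kernel comes from the Poisson product identity familiar in exact simulation; see Chen et al. (2026) and the references there.

### 3.2. The conversion

For a response $Y$ in $C_j$, put

$$U_t=e^{it(Y-\hat\mu_j)}/\hat\chi(t)-1 .$$

In each block, let $\bar U_t^{(1)},\ldots,\bar U_t^{(L)}$ be the group averages of $U_t$, and compute

$$\xi=\hat\mu_j+\sum_ta_t\Big\{\frac1L\sum_{r=1}^L\bar U_t^{(r)}+\sum_{r=2}^L\frac{(-1)^{r-1}}r\,\bar U_t^{(1)}\cdots\bar U_t^{(r)}\Big\}. \tag{8}$$

The expression in braces is unbiased for the Taylor polynomial of $\log(1+EU_t)$.

Clip each $\xi$ to $[-5L,5L]$. In each cell, apply Proposition 2 to the $N^2$ clipped values with

$$b=5L,\qquad \epsilon=1/L,\qquad \sigma^2=(\hat V+1/L)/(LN).$$

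Clip the output to $[-6L,6L]$ and call it $G_j$. Finally, with $\varsigma^2=(1+1/L)\sigma^2/N^2$, set

$$W_l=\frac1q\sum_{j=(l-1)q+1}^{lq}G_j,\qquad \hat v=\frac{n\varsigma^2}{M}. \tag{9}$$

If a step cannot be carried out, put $W=0$ and $\hat v=1$. The procedure depends only on the data and on $(n,m,p)$.

When $F$ is unknown we use a *rank version*. Take the first $M(k+1)-1$ observations and cut $[0,1]$ at every $(k+1)$th order statistic of their design points. This gives $M$ cells with $k$ interior points each, and the rest of the procedure is unchanged. Let $\tilde F$ be the distribution function that equals $j/M$ at the $j$th cut and is an affine function of $F$ on each cell.

**Theorem 3** *For each $p\ge2$ there is $\eta=\eta(p)$ such that the following holds whenever $m\le n/(\log n)^\eta$. Fix $K$ and a distribution $P$ satisfying (A).*

*(a) Let the design be uniform. Uniformly in $g\in\mathcal V_p(K)$, we have $\hat v\to B_J(P)$ in probability. On an extended probability space there are a real random variable $c$ and i.i.d. standard normal variables $Z_l$, independent of $(\hat v,c)$, such that, uniformly in $g$,*

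$$\Pr\{W_l=\bar g_l+c+(\hat vm/n)^{1/2}Z_l\ \text{ for all }l\le m\}\to1. \tag{10}$$

*If $P$ is known, $c$ can be computed from the data.*

*(b) For the rank version the same conclusions hold uniformly over all continuous $F$. In this case $\bar g_l$ is the bin average of $g\circ\tilde F^{-1}$, and the $Z_l$ are independent of $(\hat v,c,\tilde F)$.*

Theorem 3 requires neither a density nor any moment of the errors. Together with Theorem 1 it gives the main result.

**Theorem 4** *Let $P$ be regular, the design uniform, and $m\le n/(\log n)^{\eta(p)}$. Let $\mathcal G$ be $\mathcal V_p(K)$ or $\mathcal H^{1/p}(K)$. If $p$ is not an even integer, then for every $K>0$,*

$$\inf\{v:\text{a conversion at level }v\text{ over }\mathcal G\text{ exists}\}=B_J(P),$$

$$\sup_D\liminf_{n\to\infty}R_n(\mathcal G,D)=\sup_D\limsup_{n\to\infty}R_n(\mathcal G,D)=B_J(P).$$

*If $p$ is an even integer, the suprema of these three quantities over $K$ equal $B_J(P)$. The upper bounds are attained without knowledge of $P$ or $K$.*

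For $p<4$ this extends adaptive estimation of location (Stone (1975)) from a single parameter to the whole experiment (2), with jumps allowed. For larger $p$, not knowing $P$ still costs nothing, although the optimal level changes.

**Remark 2** Let $v>B_J(P)$, and add independent normal noise of variance $(v-\hat v)_+m/n$ to each $W_l$. Any rule that is unaffected by additive constants then has the same risk as in (2), up to $o(1)$, for every loss with values in $[0,1]$. This covers change point estimators, tests and confidence sets built from wavelet coefficients.

## 4. Examples

The following three distributions are regular for every $J$.

*Normal errors.* The $S_r$ are orthogonal Hermite polynomials, so $B_J$ equals the error variance for every $J$. With the normal errors of Park and Kim (2006), conversion therefore costs nothing asymptotically, for every $p$.

*Gumbel errors.* Let $f(y)=\exp(y-e^y)$, the density of the logarithm of a standard exponential variable. The Laguerre polynomials $\mathcal L_r(e^y)$ form an orthonormal basis of $L^2(P)$, and

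$$E\mathcal L_r(e^{u+\varepsilon})=x^r,\qquad x=1-e^u.$$

For a centered $\psi=\sum d_r\mathcal L_r(e^y)$, the constraints in (3) say that $\sum d_rx^r=\log(1-x)+O(x^{J+1})$. Hence $d_r=-1/r$ for $r\le J$, and $B_J=\sum_{r\le J}r^{-2}$.

*Cauchy errors.* Direct integration gives

$$\int\frac{f(y-u)f(y-w)}{f(y)}\,dy=1+\frac{2uw}{4+(u-w)^2}=1+\frac{uw}2Ee^{i(u-w)T},$$

where $T$ has density $e^{-2|t|}$. Expanding in $u$ and $w$ and using (4), we obtain

$$2/B_J=\min\{EQ(T)^2:\ Q\text{ an even polynomial},\ \deg Q<J,\ Q(0)=1\}.$$

Thus $B_1=B_2=2$, $B_3=B_4=12/5$ and $B_5=B_6=390/149$.

The law of $T$ plus a unit mass at zero has an exponential moment, so polynomials are dense in its $L^2$ space. It follows that $B_J\to\infty$. By Theorem 1, with Cauchy errors no estimator of $\theta(g)$ is root-$n$ consistent uniformly over all continuous $g$ bounded by 1. (A uniformly tight estimator would, by taking medians over subsamples, give a bound on $R_n(\cdot,D)$ growing only logarithmically in $D$, whereas the proof of Theorem 1 with $J\to\infty$ gives a lower bound proportional to $D$.)

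Table 1 compares the optimal levels with the usual asymptotic variances of the mean and the median.

**Table 1** Optimal conversion levels

| Errors | Mean | Median | $2\le p<4$ | $4\le p<6$ | $6\le p<8$ | $8\le p<10$ | $10\le p<12$ |
|---|---|---|---|---|---|---|---|
| Standard normal | 1 | 1.571 | 1 | 1 | 1 | 1 | 1 |
| Gumbel | 1.645 | 2.081 | 1 | 1.250 | 1.361 | 1.424 | 1.464 |
| Cauchy | $\infty$ | 2.467 | 2 | 2 | 2.400 | 2.400 | 2.617 |

## 5. Concluding Remarks

For regular errors and a known design, we have found the exact noise level at which random design data can be turned into equispaced Gaussian data. It depends on the roughness of the regression function only through $\lfloor p/2\rfloor$, and it is attained without knowing the error distribution.

The conversion goes in one direction, stops at a finite resolution, and allows a vanishing excess variance. It therefore does not conflict with the known nonequivalence results. The convergence in Theorem 3 is uniform in $g$ but not in $P$. The tuning constants were chosen for the proof, and we make no claim about moderate sample sizes. When $p$ is an even integer and $K$ is fixed, the exact level is not determined here in general.

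## 6. Proofs

Constants $C$ may change from line to line. We begin with two facts about (3).

**Lemma 5** *(a) Under (R), (4) holds. (b) Under (A), $B_J(P)$ is finite and equals the infimum of $V(a;\chi)$ over weights satisfying (6) and supported on finite subsets of*

$$\mathcal D=\{t\ne0:\ t\text{ is a dyadic rational},\ \chi(t)\ne0\}.$$

*Proof.* (a) Integration by parts gives $E\psi^{(r)}=E\psi S_r$ and $ES_r=0$. Taking Fourier transforms shows that the $S_r$ are linearly independent. The functions in (3) form a dense subspace of $L^2(P)$, and the constraints are finitely many and continuous. Hence $B_J$ is the least value of $E\psi^2$ over $\psi\in L^2(P)$ with $E\psi S_r=1_{\{r=1\}}$ for $1\le r\le J$. Projecting $S_1$ on the orthogonal complement of $S_2,\ldots,S_J$ gives (4).

(b) The set $\mathcal D$ is symmetric and dense. The map $\psi\mapsto(E\psi^{(r)})_{1\le r\le J}$ sends the real trigonometric polynomials with frequencies in $\mathcal D$ onto $\mathbb R^J$. Otherwise $\chi(t)\sum_rc_r(it)^r$ would vanish on $\mathcal D$ for some $c\neq0$. In particular, $B_J<\infty$.

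Take a feasible $\psi$ in (3). Multiply it by a wide smooth cutoff, and replace the Fourier integral of the product by symmetric Riemann sums with nodes in $\mathcal D$. In each step the function and its first $J$ derivatives converge boundedly and pointwise. So the variance and the constraint values converge. By surjectivity, a vanishing correction restores the constraints exactly. The result is a function $\psi_a$ as in (7). The reverse inequality holds because each $\psi_a$ is feasible in (3). ∎

### 6.1. Proof of Theorem 1

Fix $H>0$, $0<\delta<1/4$ and a large integer $\omega$. In this subsection $C$ depends only on $f$ and $J$, and we put

$$M=\omega n,\qquad a=(\omega/\sqrt n)^{1/J}.$$

*The functions.* Let $b$ vanish outside $(0,1)$, equal 1 on $[\delta,1-\delta]$, and be linear on the two remaining pieces. Put $b_j(x)=b(Mx-j+1)$ and

$$g_w=a\sum_{j=1}^Mw_jb_j,\qquad w_j\in\{0,1,\ldots,J\}.$$

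Then $0\le g_w\le Ja\to0$, and the Hölder constant of $g_w$ of order $1/p$ is at most

$$Ja(M/\delta)^{1/p}=J\omega^{1/J}(\omega/\delta)^{1/p}\,n^{1/p-1/(2J)}. \tag{11}$$

This tends to zero if $p>2J$ and does not depend on $n$ if $p=2J$.

*The prior.* Let $c_0=0$ and $c_1=1$, and let $c_2,\ldots,c_J$ attain the minimum in (4). Define $\beta_0,\ldots,\beta_J$ by the Vandermonde system

$$\sum_{i=0}^J\beta_i\frac{(ia)^r}{r!}=\frac{c_r}{\sqrt n},\qquad 0\le r\le J. \tag{12}$$

For large $n$, $|\beta_i|\le Ca^{-J}n^{-1/2}=C/\omega$.

Put $\phi_j=M\int b_j\phi$ and $\Phi_n=M^{-1}\sum_j\phi_j^2$. Then $\Phi_n\le1$ and $\Phi_n\to\Phi=(1-\delta)^2$. For $|h|\le H$, let the $w_j$ be independent with

$$\Pr\nolimits_h(w_j=0)=1-\delta+h\phi_j\beta_0,\qquad \Pr\nolimits_h(w_j=i)=\delta/J+h\phi_j\beta_i\quad(1\le i\le J).$$

If $\omega$ is large in terms of $H$, $\delta$ and $\sup|\phi|$, these are positive probabilities and the first is at least $1-2\delta$.

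Since $\theta(g_w)=aM^{-1}\sum\phi_jw_j$, (12) with $r=1$ gives

$$E_h\theta(g_w)=\theta_0+h\Phi_n/\sqrt n,\qquad \operatorname{Var}_h\theta(g_w)\le J^2a^2/M=o(1/n), \tag{13}$$

where $\theta_0$ does not depend on $h$.

*The information.* We bound the Fisher information $\mathcal I(h)$ of the data after integrating out $w$. Given the design, the intervals $((j-1)/M,j/M]$ are independent, so their informations add.

Suppose that interval $j$ contains $x_1,\ldots,x_\nu$, and put

$$\Lambda(u)=\prod_{e=1}^\nu\frac{f(y_e-ub_j(x_e))}{f(y_e)}.$$

With respect to $P^{\otimes\nu}$, its responses have density $\sum_i\Pr_h(w_j=i)\Lambda(ia)$. This density is at least $1-2\delta$, because $\Lambda(0)=1$. The information in the interval is therefore at most

$$\frac{\phi_j^2}{1-2\delta}\,\Big\|\sum_i\beta_i\Lambda(ia)\Big\|^2, \tag{14}$$

with the norm of $L^2(P^{\otimes\nu})$. It is zero when $\nu=0$.

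By (R) and the Leibniz rule, $\|\Lambda^{(r)}(u)\|\le C^\nu$ for $r\le J+1$ and $|u|\le u_0$. Taylor's formula and (12) now give

$$\Big\|\sqrt n\sum_i\beta_i\Lambda(ia)-\sum_{r=1}^Jc_r\Lambda^{(r)}(0)\Big\|\le C^\nu a .$$

So the squared norm in (14) is at most $C^\nu/n$ for every $\nu\ge1$. If $\nu=1$ and $b_j(x_1)=1$, then $\Lambda^{(r)}(0)=S_r$, and by (4) it is at most $(1/B_J+Ca)/n$.

An interval contains exactly $\nu$ points with probability at most $\omega^{-\nu}/\nu!$. It contains a point with $b_j<1$ with probability at most $2\delta/\omega$. Averaging (14) over the design and summing over $j$ gives

$$\sup_{|h|\le H}\mathcal I(h)\le\frac{\Phi_n}{1-2\delta}\Big\{\frac1{B_J}+C\Big(a+\delta+\frac1\omega\Big)\Big\}. \tag{15}$$

*Conclusion.* Give $h$ the density $H^{-1}\cos^2(\pi h/2H)$ on $[-H,H]$. The van Trees inequality (Gill and Levit (1995)) states that every estimator $\hat h$ satisfies

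$$E(\hat h-h)^2\ge\{E\mathcal I(h)+\pi^2/H^2\}^{-1}.$$

Given $\hat\theta$, let $\hat h$ be $\sqrt n(\hat\theta-\theta_0)/\Phi_n$ clipped to $[-H,H]$. Then

$$\Phi_n|\hat h-h|\le\min\{2H,\sqrt n|\hat\theta-\theta(g_w)|\}+\sqrt n|\theta(g_w)-E_h\theta(g_w)|.$$

The last term tends to zero in $L^2$ by (13). Whenever $K$ eventually exceeds (11), it follows that

$$\liminf_nR_n(\mathcal H^{1/p}(K),4H^2)\ge\Phi^2\Big[\frac{\Phi}{1-2\delta}\Big\{\frac1{B_J}+C\Big(\delta+\frac1\omega\Big)\Big\}+\frac{\pi^2}{H^2}\Big]^{-1}.$$

Let $\omega\to\infty$, then $\delta\to0$, and then $H\to\infty$. ∎

### 6.2. Proof of Proposition 2

*A nearly positive kernel.* Let $\varphi$ be the standard normal density. Suppose that finitely many real numbers $x_e$ satisfy

$$\sum x_e^2\le1-2\kappa,\qquad |x_e|\le\delta,\qquad 8\delta^2\le\kappa^4,\qquad 0<\kappa\le1/20. \tag{16}$$

Put $H=\prod_e(1-x_e\,d/dy)\varphi$. Then $\int H=1$, and we claim that

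$$\int H_-\le2\exp\{-\kappa^3/(8\delta^2)\}. \tag{17}$$

We have $\int e^{zy}H(y)\,dy=e^{z^2/2}\prod(1+x_ez)$. For real $|z|\le z_0=\kappa/(2\delta)$, write this as $e^{\Lambda(z)}$ and put $y_e=x_e/(1+x_ez)$. Then $|y_e|\le2\delta$ and $\Lambda''(z)=1-\sum y_e^2\ge\kappa$. Fourier inversion gives

$$H(y)=\frac{e^{\Lambda(z)-zy}}{2\pi}\int\rho(t)\,e^{it(\Lambda'(z)-y)+i\vartheta(t)}\,dt, \tag{18}$$

where

$$\rho(t)=e^{-t^2/2}\prod(1+y_e^2t^2)^{1/2},\qquad \vartheta(t)=\sum(\arctan y_et-y_et).$$

These satisfy $e^{-t^2/2}\le\rho(t)\le e^{-\kappa t^2/2}$ and $|\vartheta(t)|\le\delta|t|^3$.

At $y=\Lambda'(z)$, the integral in (18) equals

$$\int\rho\cos\vartheta\ \ge\ \sqrt{2\pi}\,\big(1-\tfrac{15}2\delta^2\kappa^{-7/2}\big)>0 .$$

So $H>0$ on $[\Lambda'(-z_0),\Lambda'(z_0)]$. To the right of this interval, (18) gives $|H(y)|\le\kappa^{-1/2}e^{\Lambda(z_0)-z_0y}$. Strong convexity gives $\Lambda(z_0)-z_0\Lambda'(z_0)\le-\kappa z_0^2/2$, and $\kappa z_0^2\ge1$. Hence the right tail of $|H|$ has mass at most $e^{-\kappa z_0^2/2}$. The left tail is treated in the same way, which proves (17).

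*The procedure.* We may assume that $\epsilon^4r\sigma^2/b^2$ exceeds a large absolute constant. Put

$$\kappa=\epsilon/20,\qquad \lambda=(1-3\kappa)r,\qquad \varsigma^2=(1+\epsilon)\sigma^2/r .$$

Let $\hat\mu$ be the mean of the first $\lceil\kappa r\rceil$ observations, and transform each of the others to $x=(\xi-\hat\mu)/(\lambda\varsigma)$. Then $|x|\le\delta=2b/(\lambda\varsigma)$, and $\delta^2\le6b^2/(r\sigma^2)\le\kappa^4/8$.

Read the $x$'s at the jump times of an independent Poisson process of rate $\lambda$. Stop at time 1, or earlier if $\sum x_e^2$ exceeds $1-3\kappa$ or the sample is used up. Call the stopping time $\tau$. The values read always satisfy (16). Form $H$ from them, draw $Z$ from the density proportional to $H_+$, and output $\hat\mu+\varsigma Z$.

*Its law.* Condition on $\hat\mu$, and put $\alpha=\lambda Ex=(\mu-\hat\mu)/\varsigma$. For each real $t$, the process $e^{-itu\alpha}\prod(1+itx_e)$, with the product over the values read by time $u$, is a martingale. It is bounded up to $\tau$. Optional stopping and uniqueness of Fourier transforms give

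$$E\,H(y-(1-\tau)\alpha)=\varphi(y-\alpha).$$

The conditional law of the output is therefore within $\Pr(\tau<1\mid\hat\mu)$ plus the right side of (17) of $\mathcal N(\mu,\varsigma^2)$.

By Hoeffding's inequality, $(\hat\mu-\mu)^2\le\kappa\sigma^2$ except with probability $2\exp\{-\kappa^2r\sigma^2/(2b^2)\}$. In that case

$$\lambda Ex^2\le\frac{1+\kappa}{(1-3\kappa)(1+20\kappa)}\le1-4\kappa .$$

Bernstein's inequality for the compound Poisson sum $\sum x_e^2$ and for the Poisson count then gives

$$\Pr(\tau<1\mid\hat\mu)\le e^{-c\kappa^2/\delta^2}+e^{-c\kappa^2r}.$$

Collecting these bounds completes the proof. ∎

### 6.3. Proof of Theorem 3

Write $\tilde O(x)$ for a quantity bounded in modulus by $CL^dx$. Here $d$ depends only on $p$, and in particular not on $A$ or $\eta$. We first take $A$ large and then $\eta$ large. Since $q\ge(\log n)^\eta/(4LN^3)$ for large $n$, the choice of $\eta$ makes $q$ exceed any prescribed power of $N$. All bounds hold for $n$ large depending on $(P,K,p)$, uniformly in $g$ and $F$.

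*Step 1: cells.* With equal cells, each count is binomial with mean at least $k+N^2$. So every cell has at least $k$ points, except with probability at most $M\exp\{-N/(6L)\}\to0$.

Condition on the cell memberships, and in the rank version also on the cuts. In both versions the cells are then independent, and the $k$ observations in $C_j$ are i.i.d. from the law of $(X,Y)$ given $X\in C_j$. Put $\mu_j=E\{g(X)\mid X\in C_j\}$. In both versions, $\bar g_l$ is the average of the $\mu_j$ over the $q$ cells of bin $l$. The rest of the proof covers (a) and (b) together.

Let $\omega_j$ be the oscillation of $g$ on $C_j$, so that $\sum_j\omega_j^p\le K^p$. Call a cell *good* if $\omega_j\le1/N$. At most $(KN)^p$ cells are bad, and we may assume that this is at most $q/N$.

*Step 2: pilot estimators.* The characteristic function of $Y$ in $C_j$ is

$$\chi_j(t)=\chi(t)e^{it\mu_j}\nu_j(t),\qquad \nu_j(t)=E\{e^{it(g(X)-\mu_j)}\mid X\in C_j\},$$

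and $|\nu_j(t)-1|\le|t|\omega_j$. Let $\Gamma=\{t\in L^{-1}\mathbb Z:|t|\le2L\}$. By Hoeffding's inequality, $|\hat\chi_j-\chi_j|\le L/N$ on $\Gamma$ for all $j$, except with probability at most $4M|\Gamma|e^{-L^2/4}\to0$. From now on we condition on pilot data for which this holds.

Put $c_0=L\operatorname{Arg}\chi(1/L)$ and $\chi_0(t)=\chi(t)e^{-itc_0}$. Since $\chi(1/L)\to1$ and $K/L\to0$, the function Arg is additive and Lipschitz at the points involved. Hence

$$\hat\mu_j=\mu_j+c_0+\tilde O(1/N)\ \text{ in good cells},\qquad \hat\chi=\chi_0+\tilde O(1/N)\ \text{ on }\Gamma. \tag{19}$$

The second statement uses that the proportion of bad cells is at most $1/N$.

Since $V(a;\chi_0)=V(a;\chi)$, (19) gives $V(a;\hat\chi)=V(a;\chi)+\tilde O(1/N)$ uniformly over admissible $a$. Thus $\hat V\ge B_J-o(1)$. Any fixed $a$ from Lemma 5(b) is admissible for large $n$, so also $\hat V\le B_J+o(1)$. As $n/(MLN^3)\to1$, we conclude that $\hat v\to B_J$.

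*Step 3: the mean of $\xi$ in a good cell.* Let $u_t=EU_t$. Then

$$1+u_t=\frac{\chi_0(t)}{\hat\chi(t)}\cdot e^{it(\mu_j+c_0-\hat\mu_j)}\cdot\nu_j(t).$$

On the support of $a$, each factor is $1+\tilde O(1/N)$, and the exponent in the middle factor is $\tilde O(1/N)$. So principal logarithms add.

The function $\log\nu_j$ is analytic and bounded by 1 on the complex disc $|t|\omega_j\le1/4$. It vanishes at zero together with its first derivative. By Cauchy's estimates, it equals a linear combination of $(it)^2,\ldots,(it)^J$ plus $O((|t|\omega_j)^{J+1})$ for $|t|\le L$. Therefore (6) gives

$$\hat\mu_j+\sum_ta_t\log(1+u_t)=\mu_j+c+\tilde O(\omega_j^{J+1}),\qquad c=c_0+\sum_ta_t\log\frac{\chi_0(t)}{\hat\chi(t)}. \tag{20}$$

The number $c$ is real, is $\tilde O(1)$, and is the same in all cells. It depends only on $P$ and the pilot data.

The groups in a block are independent. Hence the expectation of (8) is the left side of (20), with each logarithm replaced by its Taylor polynomial of degree $L$. Since $|u_t|\le1/e$ and $L\ge\log n$, this changes it by $\tilde O(1/n)$.

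If all the group averages have modulus at most $1/2$, then $|\xi|\le\pi L+L$ and no clipping occurs. Since $|U_t|\le2L$, this fails with probability $\tilde O(e^{-N/(CL^2)})$. In every case $|\xi|\le\pi L+L^2(2L)^L$. So clipping changes the mean by at most $1/n$ when $A\ge4$. The clipped variable thus satisfies

$$E\xi=\mu_j+c+e_j,\qquad e_j=\tilde O(\omega_j^{J+1}+1/n). \tag{21}$$

*Step 4: the variance of $\xi$ in a good cell.* By (19), the characteristic function of $Y-\hat\mu_j$ is $\hat\chi+\tilde O(1/N)$ on $\Gamma$. Expanding the square gives

$$E\Big(\sum_ta_tU_t\Big)^2=\hat V+\tilde O(1/N).$$

The linear part of (8) is an average of $LN$ independent copies of $\sum_ta_tU_t$.

Each group average has $L^2$ norm $\tilde O(N^{-1/2})$. By independence, the terms with $r\ge2$ in (8) have total $L^2$ norm $\tilde O(1/N)$. Clipping does not increase variance, so

$$\operatorname{Var}\xi\le\frac{\hat V+\tilde O(N^{-1/2})}{LN}\le\sigma^2 .$$

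Proposition 2 now applies, with error at most $C\exp\{-N/(CL^8)\}$ per cell. Since $\varsigma\le1$, the final clipping adds at most $2e^{-L^2/2}$. Both errors are $o(1/n)$. At a total variation cost $o(1)$, we may therefore take the $G_j$ in good cells to be independent $\mathcal N(\mu_j+c+e_j,\varsigma^2)$ variables, independent of the bad cells.

*Step 5: binning.* Let $G_j^*$ be independent $\mathcal N(\mu_j+c,\varsigma^2)$ variables. Their bin averages have exactly the law required in (10).

Condition on $G_j$ and $G_j^*$ in the bad cells. The two vectors of bin averages are then Gaussian with the same diagonal covariance, whose entries are at least $\varsigma^2/(2q)$. Put $d_j=e_j$ in good cells and $d_j=G_j-G_j^*$ in bad cells. The squared total variation distance between the two vectors is at most

$$\frac q{\varsigma^2}\sum_{l=1}^m\Big(\frac1q\sum_{j\in\text{bin }l}d_j\Big)^2. \tag{22}$$

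Let $\Omega_l=\sum_{j\in\text{bin }l}\omega_j^p$. Since $J+1\le p<2(J+1)$, Jensen's inequality gives

$$\sum_l\Big(\frac1q\sum_{j\in\text{bin }l}\omega_j^{J+1}\Big)^2\le\sum_l(\Omega_l/q)^{2(J+1)/p}\le K^{2(J+1)}q^{-2(J+1)/p}.$$

For the bad cells, $E(\sum_{\text{bad}}|d_j|)^2=\tilde O(N^{2p})$. Also $\varsigma^{-2}=\tilde O(N^3)$. By (21), the expectation of (22) is

$$\tilde O\big(N^3\{q^{1-2(J+1)/p}+N^{2p}/q+1/n\}\big).$$

The exponent $1-2(J+1)/p$ is negative, so this tends to zero when $\eta$ is large.

A maximal coupling, conditional on the cells and the pilot data, gives (10). The $Z_l$ are independent of these conditioning variables, and hence of $(\hat v,c,\tilde F)$. When the formula for $c$ is undefined, which happens only on the exceptional events of Steps 1 and 2, we set $c=0$. ∎

### 6.4. Proof of Theorem 4

By Theorem 3 and the added noise of Remark 2, a conversion exists at every level $v>B_J$.

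Conversely, suppose that $W$ is a conversion at level $v$, and let $\phi$ be the Haar wavelet. The statistic

$$\frac1m\Big(\sum_{l\le m/2}W_l-\sum_{l>m/2}W_l\Big)$$

depends only on the differences of the $W_l$. Its law is therefore uniformly within $o(1)$ of $\mathcal N(\theta(g),v/n)$ in total variation. Hence $\limsup_nR_n(\mathcal G,D)\le v$ for every $D$. Theorem 1 gives the required lower bound on $v$, with a supremum over $K$ when $p$ is even.

It remains to bound $R_n$ from above for general $\phi$. Apply Theorem 3 with $m\asymp n^{2/3}$, and put

$$\hat\theta=\sum_lW_l\int_{(l-1)/m}^{l/m}\phi .$$

Let $\bar g$ and $\bar\phi$ be the step functions of bin averages. The constant $c$ drops out because $\int\phi=0$. On the event in (10),

$$\hat\theta-\theta(g)=-\int(g-\bar g)(\phi-\bar\phi)+(\hat v/n)^{1/2}\|\bar\phi\|_2Z,$$

with $Z$ standard normal. The integral is $O(1/m)=o(n^{-1/2})$, because $g$ is bounded and $\phi$ has bounded variation. Also $\|\bar\phi\|_2\to1$. Thus $\sqrt n(\hat\theta-\theta(g))$ converges to $\mathcal N(0,B_J)$ uniformly over $\mathcal V_p(K)$, and $\limsup_nR_n(\mathcal G,D)\le B_J$ for every $D$. Theorem 1 supplies the matching lower bound. ∎
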